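# Nonfalsifiability at finite sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite-sample version of the theorem of Vapnik and Chervonenkis on partial nonfalsifiability. Suppose that, on every component of weight $u$ of the input distribution, a theory rules out at least one labeling of $d$ random inputs at least half of the time. We show that its expected Rademacher complexity on $l\ge d^2$ inputs is at most $u+Cd/\sqrt l$, and that its expected VC-entropy is at most $\big(\sqrt{ul}+Cd\ln(el/d^2)\big)^2$. No term in either bound can be improved, apart from the universal constant $C$. Thus a *single* prohibition on typical small datasets controls the future performance of every predictor in the theory, however large its VC-dimension. As a corollary, VC-entropy per input and Rademacher complexity bound one another to any fixed accuracy, once the sample size is multiplied by a factor that depends on neither the theory nor the distribution.

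## 1 Introduction

This note asks how little a theory needs to falsify before its predictions can be trusted.

A scientist observes $l$ inputs drawn from a distribution $P$, together with binary labels, and explains them with a predictor from a theory $\mathcal F$. Balduzzi [1] showed that two standard measures of capacity, VC-entropy and Rademacher complexity, count the labelings of the data that $\mathcal F$ falsifies. The classical risk bounds thereby become statements about falsification. They demand a great deal of it: the VC-entropy bound in [1] is vacuous unless all but $2^{l/4}$ of the $2^l$ labelings are falsified.

Popper demanded much less [3]. For him a theory has empirical content as soon as it forbids *something*, and he ranked theories by the number of observations needed before a prohibition can apply. The Sauer–Shelah lemma [4] turns one prohibition into many, but only if *every* dataset of some fixed size carries one. That condition can fail because of datasets that almost never occur.

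For typical datasets the classical link is asymptotic. Vapnik and Chervonenkis proved that if VC-entropy per input tends to $c$, then the theory forbids nothing about almost all samples from some region of probability $c$, see Theorem 6. This says nothing about any particular sample size. On a finite input space, the setting of [1], it is empty because $c=0$.

We supply the finite-sample statement. Call $P'$ a *component* of weight $u$ if $P=uP'+(1-u)P''$ for some distribution $P''$. The *falsification number* $d(u)$ is the number of random inputs needed, on every such component, for even odds that one of their labelings is forbidden. Components have to be considered because a theory may be bold about some inputs and silent about the rest.

Write $\mathcal V(l)$ and $\mathcal R(l)$ for expected VC-entropy and expected Rademacher complexity, and let $d=d(u)$. Our main results, Theorems 11 and 13, are that for every theory, every distribution and every $l\ge d^2$,

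$$\sqrt{\mathcal V(l)}\le\sqrt{ul}+Cd\ln\frac{el}{d^2}\qquad\text{and}\qquad\mathcal R(l)\le u+\frac{Cd}{\sqrt l}.$$

Conversely, $\mathcal V(l)/l$ and $\mathcal R(l)$ are at least $u-2/\sqrt l$ whenever $l<d/u$, see Proposition 7. So capacity falls to $u$ no earlier than about $d/u$ observations and no later than about $d^2$. The role of VC-dimension is taken by the *square* of the falsification number, and Proposition 15 shows that the square is necessary.

It follows, Corollary 14, that future performance is controlled by fit, by the weight $u$ on which the theory may be silent, and by $d(u)$. A further consequence, Corollary 16, is that the two counts of falsified hypotheses in [1] are the same quantity up to a bounded change of sample size. Finally, Corollary 17 treats real-valued functions and gives a finite-sample form of Talagrand's criterion for the uniform law of large numbers.

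**Related work.** The closest results are the limit theorems of Vapnik and Chervonenkis [5, 6] and Talagrand [7]. We know of no earlier version of them with rates. Popper's ranking is compared with VC-dimension in [8], and the program of [1] is continued in [2]. Barvinok and Samorodnitsky [9] compare the two capacities on a single dataset, where they can be far apart.

Vadhan [10] and Kothari and Livni [11] turn a test that rejects random labels into a learning algorithm, in [11] at cubic cost in sample size. They construct one good predictor, whereas we bound the capacity of the whole theory. Quadratic gaps also arise when Rademacher complexity is used to test the input distribution [12, 13].

The proofs borrow several ideas. Proposition 8 is an instance of McDiarmid's coupling [14]. Proposition 9 is a hypergraph container argument [15, 16]. It is closest to that of Campos and Samotij [17], who also track the probability that a random set is admissible and also obtain quadratic bounds. Proposition 10 uses the sample compression argument of [18]. Theorem 13 combines chaining with the method of conditioning on a few variables to make the others nearly independent [19, 20, 21].

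## 2 Measurement

Let $\mathcal X$ be a finite set, $P$ a distribution on $\mathcal X$ with full support, and $\mathcal Y=\{-1,+1\}$. A *theory* is a nonempty set $\mathcal F$ of functions $\mathcal X\to\mathcal Y$. A *hypothesis* about data $\mathcal D=(x_1,\dots,x_l)$ is a labeling $\sigma\in\mathcal Y^l$. Labels attach to positions, so a hypothesis may give a repeated input two different labels.

**Definition 1.** The **min-risk** [1] is the measurement

$$\mathbf R_{\mathcal F,\mathcal D}:\sigma\mapsto\min_{f\in\mathcal F}\frac1l\sum_{i=1}^l\mathbb I[f(x_i)\ne\sigma_i].$$

The theory **falsifies** $\sigma$ if the output is positive. The **effective information** of output $0$ is

$$ei(\mathbf R_{\mathcal F,\mathcal D},0)=l-\log_2|\mathbf R_{\mathcal F,\mathcal D}^{-1}(0)|.$$

The data are **shattered** if this is zero, that is, if no hypothesis is falsified.

We will only need to know whether the measurement generates any information at all.

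**Definition 2.** For $0<u\le1$, a **component of weight** $u$ is a distribution $P'$ with $uP'\le P$ pointwise. The **falsification number** $d(u)$ is the least $d\ge1$ such that, for every component $P'$ of weight $u$, a sample of $d$ independent draws from $P'$ is shattered with probability at most $1/2$.

For example, $P(\cdot\,|A)$ is a component of weight $u$ whenever $P(A)\ge u$. The number $d(u)$ is nonincreasing in $u$, and exceeds the VC-dimension by at most one.

**Remark 3.** No bound below depends on $|\mathcal X|$. The upper bounds therefore hold for countable theories on arbitrary probability spaces, where $d(u)$ may be infinite. Indeed, a finite subtheory sees only a finite partition of $\mathcal X$ and has no larger falsification number, so monotone convergence applies.

## 3 Statistical learning theory

Suppose the inputs are drawn independently from $P$ and receive labels $\mathcal L$ from a fixed supervisor $\sigma^*:\mathcal X\to\mathcal Y$. The risk $\mathbf R(f)$ is the probability that $f$ disagrees with $\sigma^*$. The empirical risk $\mathbf R(f,\mathcal D,\mathcal L)$ is the frequency of disagreement on the data.

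**Definition 4.** The empirical **VC-entropy** and **Rademacher complexity** are

$$\mathcal V(\mathcal F,\mathcal D)=\log_2\big|\{(f(x_1),\dots,f(x_l)):f\in\mathcal F\}\big|,\qquad
\mathcal R(\mathcal F,\mathcal D)=\mathbb E_\sigma\max_{f\in\mathcal F}\frac1l\sum_{i=1}^l\sigma_if(x_i),$$

where $\sigma$ is uniform on $\mathcal Y^l$. Let $\mathcal S(\mathcal F,\mathcal D)$ be the length of the longest shattered subsequence of $\mathcal D$. Their expectations over $\mathcal D\sim P^l$ are written $\mathcal V(l)$, $\mathcal R(l)$ and $\mathcal S(l)$.

As observed in [1], $\mathcal V=l-ei(\mathbf R_{\mathcal F,\mathcal D},0)$ and $\mathcal R=1-2\,\mathbb E_\sigma\mathbf R_{\mathcal F,\mathcal D}(\sigma)$. We also have

$$\mathcal S\le\mathcal V\qquad\text{and}\qquad\mathcal S\le l\,\mathcal R.\tag{1}$$

For the second inequality, choose $f$ to match $\sigma$ on a longest shattered subsequence, without looking at the other signs. Note that $\mathcal S$ is subadditive under concatenation, and changes by at most one when an input is replaced or removed.

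We recall two results, from [22, Ch. 3] and [6, Ch. 3].

**Theorem 5 (Rademacher bound).** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathbf R(f)\le\mathbf R(f,\mathcal D,\mathcal L)+\mathcal R(l)+\sqrt{\frac{\ln(1/\delta)}{2l}}.$$

**Theorem 6 (partial nonfalsifiability).** *Let $\mathcal F$ be a countable theory on a probability space, and suppose $\mathcal V(l)/l\to c>0$. Then there is a set of probability $c$ from which almost every finite sample is shattered.*

We will not use Theorem 6, but will recover it in Remark 18.

Below, $C$ denotes a universal constant whose value may change between occurrences. Standard concentration inequalities can be found in [23].

## 4 Falsification

This section shows that the falsification number governs both capacities. We begin with the easy direction: a theory that falsifies nothing on a component can fit anything there.

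**Proposition 7 (lower bound on capacity).** *If $ul<d(u)$, then $\mathcal V(l)/l$ and $\mathcal R(l)$ are both at least $u-2/\sqrt l$.*

Proof: Let $m=\lfloor ul\rfloor$. For some component of weight $u$, a sample of $m$ draws is shattered with probability above $1/2$. On that sample $\mathcal S$ has median $m$ and, by bounded differences, variance at most $m/4$. Its mean is therefore at least $m-\sqrt m/2$.

A sample from $P^l$ contains $B\sim\mathrm{Bin}(l,u)$ draws from the component, and $\mathbb E(m-B)_+\le\sqrt l/4$. Hence $\mathcal S(l)\ge ul-1-\frac34\sqrt l\ge ul-2\sqrt l$. Now apply (1). $\blacksquare$

For the other direction it is convenient to describe a theory by the evidence it allows. Let $\mathcal T$ be a nonempty family of subsets of $\mathcal X\times\mathcal Y$ that is closed under taking subsets, and in which no member gives an input two labels. Call its members *consistent*. A sequence of inputs is shattered if all of its labelings are consistent. For a theory $\mathcal F$, the consistent sets are the subsets of graphs of functions in $\mathcal F$.

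One forbidden labeling out of $2^d$ seems unlikely to be encountered. However, a somewhat larger sample has many subsamples in which to encounter it.

**Proposition 8 (from prohibition to refutation).** *Let $P'$ be a distribution on $\mathcal X$, and let $Q$ be a distribution on $\mathcal X\times\mathcal Y$ with $Q(x,y)\ge\theta P'(x)$ for all $x,y$. Let $B\sim\mathrm{Bin}(M,\theta)$. Then*

$$\Pr[M\text{ draws from }Q\text{ are consistent}]\le\Pr[B\text{ draws from }P'\text{ are shattered}].$$

*In particular, if $d$ draws from $P'$ are shattered with probability at most $1/2$ and $M\theta\ge8d$, then the left side is at most $3/4$.*

Proof: Consider $M$ independent slots. A slot of the first kind holds a labeled input drawn from $Q$. A slot of the second kind holds the unlabeled input $x$ with probability $\theta P'(x)$, and is otherwise empty. Call a configuration *good* if it is consistent under every labeling of its unlabeled slots. The two sides of the inequality are the probabilities of being good when all slots are of the first kind and of the second kind respectively. So it suffices to switch one slot at a time.

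Fix the contents of the other slots. If they are not good, neither is any extension. Otherwise, let $Z$ be the set of labeled inputs whose addition spoils the configuration. A slot of the first kind spoils it with probability $Q(Z)$. A slot of the second kind does so with probability

$$\theta P'\{x:(x,+1)\in Z\text{ or }(x,-1)\in Z\}\le Q(Z).$$

For the last claim, Chebyshev's inequality gives $\Pr[B<d]\le1/4$. $\blacksquare$

### 4.1 Empirical VC entropy

The next result replaces a theory by a short list of *laws*. Each law makes a definite prediction everywhere outside a small region.

**Proposition 9 (theories as lists of laws).** *Let $1\le k\le n$. Suppose that, whenever $P(A)\ge u$, a sample of $n$ draws from $P(\cdot\,|A)$ with independent uniform labels is consistent with probability at most $e^{-k}$. Put*

$$r=\frac{6n^2}{k}\ln\frac eu.$$

*Then to each $S\subset\mathcal X\times\mathcal Y$ one can assign a set $A_S$ with $P(A_S)<u$ and a function $g_S:\mathcal X\setminus A_S\to\mathcal Y$, with the following property. Every consistent $T$ has a subset $S$ with $|S|\le r$ such that*

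$$y=g_S(x)\quad\text{for all }(x,y)\in T\text{ with }x\notin A_S.$$

Proof: For $P(A)\ge u$, let $q_j(S,A)$ be the probability that $S$, together with $j$ uniformly labeled draws from $P(\cdot\,|A)$, is consistent. Set $\lambda=k/2n$ and

$$\Psi(S,A)=\sum_{j\ge0}a_j,\qquad a_j=e^{\lambda j}q_j(S,A).$$

The last $n$ draws must be consistent on their own, so $a_{j+n}\le e^{-k/2}a_j$. Since $(1-e^{-1/2})^{-1}<3$, summing over blocks of length $n$ gives

$$\Psi\le3ne^{k/2}\le e^{2n}\qquad\text{and}\qquad\sum_jja_j\le3n\Psi.\tag{2}$$

We need three further properties.

(a) If $S$ is consistent, then $\Psi(S,A)\ge a_0=1$.

(b) The average of $\Psi(S\cup\{z\},A)$ over one labeled draw $z$ is $\sum_je^{\lambda j}q_{j+1}(S,A)\le e^{-\lambda}\Psi(S,A)$. So we may fix a point $z(S,A)\in A\times\mathcal Y$ whose addition multiplies $\Psi$ by at most $e^{-\lambda}$.

(c) The product $P(A)^{3n}\Psi(S,A)$ does not increase when $A$ shrinks to a set $A'$ with $P(A')\ge u$. Indeed, with $\rho=P(A')/P(A)$ we have $q_j(S,A)\ge\rho^jq_j(S,A')$. Jensen's inequality and (2), applied to $A'$, then give $\Psi(S,A)\ge\rho^{3n}\Psi(S,A')$.

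Given any labeled set $T$, start from $S=\emptyset$ and $A=\mathcal X$. While $P(A)\ge u$, let $(x,y)=z(S,A)$ and proceed as follows. If $(x,y)\in T$, add it to $S$ and set $g(x)=y$. Otherwise set $g(x)=-y$. In both cases, remove $x$ from $A$.

The procedure ends with $P(A)<u$. If $T$ is consistent, then $g$ agrees with $T$ outside $A$. Running the procedure on the final $S$ in place of $T$ reproduces every step. We can therefore define $(A_S,g_S)$ as its output on $S$.

It remains to bound $|S|$ for consistent $T$. Consider the moment just after the last addition to $S$, before that input is removed from $A$. By (a), (b), (c) and (2),

$$u^{3n}\le P(A)^{3n}\Psi(S,A)\le e^{2n-\lambda|S|}.$$

Hence $|S|\le r$. $\blacksquare$

**Proposition 10 (counting laws).** *Suppose a theory satisfies the assumption of Proposition 9 and $r\le l$. Put $I=r\ln(2el/r)$. Then*

$$\sqrt{\mathcal V(l)}\le\sqrt{ul}+2\sqrt I\qquad\text{and}\qquad\mathcal R(l)\le u+3\sqrt{I/l}.$$

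Proof: A *message* is a choice of at most $r$ positions in $\{1,\dots,l\}$ and of labels for them. There are at most $e^I$ messages, and $r\le I$. Given the data, each message specifies a set $S$. If we fix a message and condition on the inputs at its positions, then $(A_S,g_S)$ is fixed and the remaining inputs are independent draws from $P$.

Let $N$ count the remaining inputs that lie in $A_S$. For $0<t<1$ we have

$$\ln\mathbb Ee^{tN}\le ul(e^t-1)\le\frac{ult}{1-t}.$$

Taking the maximum over messages gives

$$\mathbb E\max N\le\min_{0<t<1}\Big(\frac It+\frac{ul}{1-t}\Big)=\big(\sqrt{ul}+\sqrt I\big)^2.$$

A labeling that the theory fits is determined by a message and $N$ further labels. Thus $\mathcal V(\mathcal F,\mathcal D)\le I/\ln2+\max N$, which proves the first bound.

Next let $\varphi_S(x,\sigma)$ be $1$ if $x\in A_S$, and $\sigma g_S(x)$ otherwise. It takes values in $[-1,1]$ and has mean $P(A_S)<u$. Hoeffding's lemma and the same maximal inequality give

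$$\mathbb E\max_{\text{messages}}\frac1l\sum_{i=1}^l\varphi_S(x_i,\sigma_i)\le u+\frac rl+\sqrt{\frac{2I}l}\le u+3\sqrt{\frac Il}.\tag{3}$$

Every $f\in\mathcal F$ has a message with $\sigma_if(x_i)\le\varphi_S(x_i,\sigma_i)$ for all $i$. This proves the second bound. $\blacksquare$

**Theorem 11 (VC-entropy via the falsification number).** *Let $d\ge d(u)$ and $l\ge d^2$. Then*

$$\sqrt{\mathcal V(l)}\le\sqrt{ul}+Cd\ln\frac{el}{d^2}.$$

Proof: Let $P(A)\ge u$. By Proposition 8 with $\theta=1/2$, a sample of $16d$ uniformly labeled draws from $P(\cdot\,|A)$ is consistent with probability at most $3/4$. Since $(3/4)^4<1/e$, Proposition 9 applies with $n=64d$ and $k=1$. It still applies after replacing $u$ by $u'=\max(u,d^2/l)$, and then

$$d^2\le r\le Cd^2\ln(el/d^2).$$

If $r>l$, the claim follows from $\mathcal V(l)\le l$. Otherwise apply Proposition 10, using $I\le Cd^2\ln^2(el/d^2)$ and $\sqrt{u'l}\le\sqrt{ul}+d$. $\blacksquare$

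The proof exhibits a two-part code, in line with the link between VC-entropy and message length suggested in [1]. The scientist first reports a few observations, which single out a law. She then lists the labels on which that law is silent:

$$\mathcal V(\mathcal F,\mathcal D)\ \le\ \Big(\text{bits to name a law}\Big)+\Big(\text{no. of inputs on which a law can be silent}\Big).$$

Once $l\gg d^2$, the min-risk generates at least $(1-u-o(1))\,l$ bits on average. We assumed only that it generates *some* information on $d$ inputs.

**Remark 12.** There is also a statement about a single dataset of size $l\ge d^2$. Suppose that in every set of at least $ul$ positions, at most half of the $d$-element subsets are shattered. Applying the argument above to the uniform distribution on positions gives

$$\mathcal V(\mathcal F,\mathcal D)\le ul+Cd^2\ln^2(el/d^2),$$

since each $A_S$ now contains fewer than $u'l$ positions.

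### 4.2 Empirical Rademacher complexity

Proposition 10 bounds Rademacher complexity with a superfluous logarithm. The sharp bound needs a different argument.

We fit a predictor to random signs and reveal its values on the data a block at a time. If the next value is uncertain on a component of weight $u$, then the next block of values cannot be nearly independent, since independent values would refute the theory. So each block is informative about the rest, and this cannot continue for long.

**Theorem 13 (Rademacher complexity via the falsification number).** *For all $u$ and $l$,*

$$\mathcal R(l)\le u+C\,\frac{d(u)}{\sqrt l}.$$

Proof: Write $d=d(u)$, $\kappa=d/\sqrt l$ and $v_0=u+\kappa$. Since $\mathcal R(l)\le1$, we may assume that $v_0<1$ and that $\kappa$ is smaller than a suitable universal constant. Entropies and divergences in this proof are in nats.

We use the following inequality twice. If $K=\mathrm{KL}(p\|q)$ and $B$ is any set, then

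$$\sum_B|p-q|\le2\sqrt{K\min\{p(B),q(B)\}}+K.\tag{4}$$

It follows from $|p-q|=2\sqrt{\min(p,q)}\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$, Cauchy–Schwarz, and $\sum(\sqrt p-\sqrt q)^2\le K$.

*Step 1: revealing the data.* Let $\omega_i=(x_i,\sigma_i)$, for $1\le i\le l$, be independent with law $\Pi=P\times p_{unif}$. Let $\hat f\in\mathcal F$ maximize $\sum_i\sigma_if(x_i)$, with ties broken by a fixed order on $\mathcal F$. Put $y_i=\hat f(x_i)$. The variables $U_i=(\omega_i,y_i)$ are exchangeable, and

$$\mathcal R(l)=\mathbb E\,\sigma_ly_l.$$

For $t<l$, let $Q_t$ be the law of $U_l$ given $U_1,\dots,U_t$, and write $\mathbb E_t$ for conditional expectation given these variables. Then $Q_t$ is a martingale. It is also the conditional law of each $U_i$ with $i>t$. We use the same symbol for its marginals and conditionals.

Let $g_t(x)$ be a label maximizing $Q_t(x,y)$, and let $H_t$ be the entropy of $y$ given $\omega$ under $Q_t$. Define

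$$s_t=\sum_x\min_yQ_t(x,y),\qquad K_t=\mathrm{KL}\big(Q_t(\omega)\,\|\,\Pi\big),\qquad b_t=H_t-K_t.$$

Here $s_t$ is the conditional probability that $g_t(x_l)\ne y_l$. It is a concave function of $Q_t$, hence a supermartingale. By Fano's inequality and $s\ln(e/s)\le2s^{2/3}$,

$$-K_t\le b_t\le H_t\le2s_t^{2/3}.\tag{5}$$

Moreover, $b_t$ is the entropy of $Q_t$ plus the linear term $\sum_\omega Q_t(\omega)\ln\Pi(\omega)$. So it too is a supermartingale, with

$$b_t-\mathbb E_tb_{t+i}=\mathbb E_t\,\mathrm{KL}(Q_{t+i}\|Q_t).\tag{6}$$

*Step 2: uncertainty forces dependence.* Put

$$\mu_t(x)=\min\Big\{2\min_yQ_t(x,y),\,P(x)\Big\},\qquad w_t=\sum_x\mu_t(x).$$

The set $B$ on which $2\min_yQ_t(x,y)>P(x)$ has $P(B)\le2s_t$. Since $2\min_yQ_t(x,y)\le Q_t(x)$, inequality (4) gives

$$0\le2s_t-w_t\le\sqrt{8s_tK_t}+K_t.\tag{7}$$

For $v\ge v_0$, call time $t$ *active at level* $v$ if $w_t>v$ and $K_t\le s_t/16$. At such a time (7) gives $s_t\le w_t\le2s_t$. The block length $M_t=\lceil16d/w_t\rceil$ then satisfies

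$$M_ts_t\le17d\qquad\text{and}\qquad M_t\le17\sqrt l\le l/4,\tag{8}$$

where the last inequality holds because $\kappa$ is small.

Suppose $t<l/4$ is active. The distribution $\mu_t/w_t$ is a component of weight $u$. Apply Proposition 8 to it with $\theta=w_t/2$. We find that $M_t$ independent pairs $(x,y)$ drawn from $Q_t$ are consistent with probability at most $3/4$. The actual next $M_t$ pairs are always consistent, since they lie on the graph of $\hat f$.

The conditional law of $(U_{t+1},\dots,U_{t+M_t})$ thus has divergence at least $\ln(4/3)>1/4$ from $Q_t^{\otimes M_t}$. By the chain rule and (6), this divergence equals $\sum_{i<M_t}(b_t-\mathbb E_tb_{t+i})$. Each summand is at most $b_t-\mathbb E_tb_{t+M_t}$, so

$$b_t-\mathbb E_tb_{t+M_t}\ge\frac1{4M_t}.\tag{9}$$

*Step 3: stopping.* Start at $t=0$, and pass from $t$ to $t+M_t$ as long as $t<l/4$ and $t$ is active at level $v_0$. Call the times visited *block times*. By (8), all of them are at most $l/2$.

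Fix $v\in[v_0,2]$. Let $\tau=\tau(v)$ be the first block time that is at least $l/4$ or is not active at level $v$. Write $\sum'$ for a sum over block times $t<\tau$, and set

$$\Lambda=\mathbb E\sum{}'M_ts_t^{2/3}.$$

We claim that

$$\mathbb EK_\tau\le4\Lambda/l\qquad\text{and}\qquad\mathbb E\big[s_\tau\mathbb I[\tau\ge l/4]\big]\le4\Lambda/l.\tag{10}$$

For the first claim, let $t(i)$ be the last block time before $i$, and consider

$$G(\omega_1,\dots,\omega_l)=\prod_{i\le\tau}\Pi(\omega_i)\,Q_{t(i)}(y_i\,|\,\omega_i)\prod_{i>\tau}Q_\tau(\omega_i).$$

This is the probability that a sequential sampler with the displayed transition laws produces $\omega_1,\dots,\omega_l$ together with their true values $y_1,\dots,y_\tau$. Hence $G$ sums to at most one, and Jensen's inequality gives $\mathbb E\ln(G/\Pi^{\otimes l})\le0$. Written out, this says

$$\mathbb E\big[(l-\tau)K_\tau\big]\le\mathbb E\sum{}'M_tH_t\le2\Lambda.$$

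The first claim follows because $\tau\le l/2$. For the second, note that $\tau=\sum'M_t$. Optional sampling gives $\mathbb E[\tau s_\tau]\le\mathbb E\sum'M_ts_t\le\Lambda$, as required.

*Step 4: the cost of revealing.* Define an increasing concave function on $\mathbb R$ by

$$\Phi(0)=0,\qquad\Phi'(b)=\max(b,v^{2/3})^{-2}.$$

Then $\Phi\le2v^{-2/3}$ everywhere, and $\Phi(b_\tau)\ge-v^{-4/3}K_\tau$ by (5).

At a block time $t<\tau$ we have $v<2s_t$, so (5) gives $\Phi'(b_t)\ge s_t^{-4/3}/4$. Concavity, (9) and (8) yield

$$\Phi(b_t)-\mathbb E_t\Phi(b_{t+M_t})\ge\frac{s_t^{-4/3}}{16M_t}\ge\frac{M_ts_t^{2/3}}{(68d)^2}.$$

Summing over these times and using (10),

$$\Lambda\le(68d)^2\big(2v^{-2/3}+4v^{-4/3}\Lambda/l\big).$$

Since $v\ge\kappa$, the coefficient of $\Lambda$ on the right is at most $4\cdot68^2\kappa^{2/3}$, which is at most $1/2$ for small $\kappa$. Therefore

$$\Lambda/l\le C\eta,\qquad\text{where }\eta=\kappa^2v^{-2/3}\le v\text{ and }\sqrt{v\eta}=\kappa v^{1/6}.\tag{11}$$

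At time $\tau$, at least one of $w_\tau\le v$, $s_\tau<16K_\tau$ and $\tau\ge l/4$ holds. By (7),

$$2s_\tau\le v+\sqrt{8s_\tau K_\tau}+32K_\tau+2s_\tau\mathbb I[\tau\ge l/4].$$

Taking expectations and applying Cauchy–Schwarz, (10) and (11), we get

$$2\,\mathbb Es_\tau\le v+C\sqrt{\eta\,\mathbb Es_\tau}+C\eta.$$

Since $\eta\le v$, this first implies $\mathbb Es_\tau\le Cv$. Substituting back, we arrive at

$$\mathbb EK_\tau\le C\eta,\qquad\mathbb Es_\tau\le Cv,\qquad2\,\mathbb Es_\tau\le v+C\kappa v^{1/6}.\tag{12}$$

*Step 5: chaining.* Let $v_j=2^jv_0$, and let $J$ be the first index with $v_J\ge1$. Put $\tau_j=\tau(v_j)$ and $h_j=g_{\tau_j}$. Then $\tau_0\ge\dots\ge\tau_J=0$. In particular $h_J$ is deterministic, so $\mathbb E\,\sigma_lh_J(x_l)=0$ and

$$\mathcal R(l)=\mathbb E\,\sigma_l\big(y_l-h_0(x_l)\big)+\sum_{j<J}\mathbb E\,\sigma_l\big(h_j(x_l)-h_{j+1}(x_l)\big).$$

By (12), the first term is at most $2\,\mathbb Es_{\tau_0}\le u+C\kappa$.

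The function $\sigma\,(h_j(x)-h_{j+1}(x))$ is known at time $\tau_j$. It has mean zero under $\Pi$, is bounded by $2$, and vanishes outside $B_j=\{\omega:h_j(x)\ne h_{j+1}(x)\}$. Moreover,

$$\mathbb E\,Q_{\tau_j}(B_j)=\Pr[h_j(x_l)\ne h_{j+1}(x_l)]\le\mathbb Es_{\tau_j}+\mathbb Es_{\tau_{j+1}}\le Cv_j.$$

By (4), Cauchy–Schwarz and (12), the $j$-th term of the sum is at most

$$4\sqrt{Cv_j\,\mathbb EK_{\tau_j}}+2\,\mathbb EK_{\tau_j}\le C\kappa v_j^{1/6}.$$

These bounds form a geometric series with sum at most $C\kappa$. $\blacksquare$

*A theory that forbids something about typical small datasets, wherever it is tested, cannot overfit large ones:*

**Corollary 14 (falsification bound).** *With probability at least $1-\delta$, for every $f\in\mathcal F$ and every $u$,*

$$\mathbf R(f)\le\mathbf R(f,\mathcal D,\mathcal L)+u+C\,\frac{d(u)}{\sqrt l}+\sqrt{\frac{\ln(1/\delta)}{2l}}.$$

Proof: Insert Theorem 13 into Theorem 5. $\blacksquare$

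The scientist pays for (i) her errors on the data; (ii) the weight $u$ of inputs about which her theory may say nothing; (iii) the number of observations it takes to expose the theory to refutation elsewhere; and (iv) the confidence she requires.

### 4.3 Optimality

Three examples account for the terms in Theorems 11 and 13.

**Proposition 15 (the bounds are sharp).**

*(i) For $0<u'<u$ and every $l$, there are $\mathcal F,P$ with $d(u)\le\lceil u/(u-u')\rceil$ and $\mathcal S(l)\ge u'l-1$.*

*(ii) For $d\ge2$, there are $\mathcal F,P$ with $d(u)\le d$ for all $u$, and $\mathcal R(l)\ge d/(4\sqrt l)$ for all $l\ge d^2$.*

*(iii) For $d\ge3$, $u>0$ and $l\ge Cd^2$, there are $\mathcal F,P$ with $d(u)\le d$ and $\mathcal V(l)\ge C^{-1}d^2\ln^2(l/d^2)$.*

Proof: (i) Let $\mathcal F$ consist of all functions equal to $+1$ outside a set $A$ of probability $u'$. A shattered sample lies inside $A$, and a component of weight $u$ gives $A$ probability at most $u'/u$. This bounds $d(u)$. Here $\mathcal S$ counts the distinct inputs observed in $A$, so it suffices to spread the mass of $A$ evenly over sufficiently many points.

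(ii) Let $P$ be uniform on $N=\binom d2$ points, and let $\mathcal F$ contain all functions. A sample is shattered exactly when its inputs are distinct. The probability of this is largest under the uniform distribution, where for $d$ draws it is at most $\exp(-\binom d2/N)<1/2$.

For a fixed $x$, let $Z=\sum_i\sigma_i\mathbb I[x_i=x]$ and $a=l/N\ge1$. Then $\mathbb EZ^2=a$ and $\mathbb EZ^4\le4a^2$, so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt a/2$. Hence

$$\mathcal R(l)=\frac Nl\,\mathbb E|Z|\ge\frac12\sqrt{\frac Nl}\ge\frac d{4\sqrt l}.$$

(iii) Let $p=4/d^2$. Take graphs on $N\to\infty$ vertices that converge to the constant $p$ in cut norm, as the random graphs $G(N,p)$ do almost surely. Let $P$ be uniform on the vertices, and let $\mathcal F$ contain the functions whose positive set is independent.

Passing to a component of weight $u$ multiplies the cut distance to $p$ by at most $u^{-2}$. By the counting lemma [24, Ch. 10], the graph induced on $m$ draws therefore tends in law to $G(m,p)$ for each fixed $m$, uniformly over components. Repeated inputs have vanishing probability. A shattered sample is independent, and $(1-p)^{\binom d2}<1/2$. So $d(u)\le d$ for large $N$.

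It remains to count the independent sets of $G(l,p)$. Put $a=pl$, which is large. Form $r=\lfloor(\ln a)/(4p)\rfloor$ disjoint groups, each of at least $a/\ln a$ vertices. Visit the groups in turn. In each, choose uniformly among the following options: take nothing, or take one vertex not adjacent to those already taken.

The edges examined at each step are fresh, and $(1-p)^r\ge a^{-1/2}$. The number of available vertices is thus conditionally binomial with mean at least $\sqrt a/\ln a$. Given the graph, the entropy of the chosen set is the expected sum of the logarithms of the numbers of options. On average this is at least $C^{-1}r\ln a$. It is also at most the logarithm of the number of independent sets, which proves the claim. $\blacksquare$

Example (ii) does not depend on repeated inputs, since each point can be split into many copies that the theory treats alike. In example (iii) the VC-dimension tends to infinity with $N$, whereas the bound of Corollary 14 does not change.

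### 4.4 One measure of capacity

At a fixed sample size the two capacities can differ substantially. Suppose $\mathcal F$ contains the functions with at most $0.11\,l$ positive values on a very large uniform space. Then $\mathcal V(l)/l\approx0.5$, whereas $\mathcal R(l)\approx0.22$. Such a difference is only a lag in sample size.

**Corollary 16 (the two capacities agree).** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, polynomial in $1/\gamma$, such that for all $\mathcal F$, $P$, $l$ and $L\ge C_\gamma l$,*

$$\max\Big\{\frac{\mathcal V(L)}L,\ \mathcal R(L)\Big\}\le\frac{\mathcal S(l)}l+\gamma\le\min\Big\{\frac{\mathcal V(l)}l,\ \mathcal R(l)\Big\}+\gamma.$$

Proof: The second inequality is (1). For the first, let $a=\mathcal S(l)/l$ and $u=a+\gamma$, which we may assume is at most one. Put $m=l\lceil5/\gamma^2\rceil$. Subadditivity gives $\mathcal S(m)\le am$.

Let $P(A)\ge u$, and let $\pi$ be the probability that $m$ draws from $P(\cdot\,|A)$ are shattered. By Hoeffding's inequality, a sample from $P^m$ has at least $(a+\gamma/2)m$ inputs in $A$ with probability at least $1/2$. Given their number, they are shattered with probability at least $\pi$. The bounded differences inequality for $\mathcal S$ therefore gives $\pi/2\le e^{-\gamma^2m/2}$.

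By Proposition 8, a sample of $4m$ uniformly labeled draws from $P(\cdot\,|A)$ is consistent with probability at most

$$\pi+\Pr[\mathrm{Bin}(4m,\tfrac12)<m]\le3e^{-\gamma^2m/2}\le e^{-\gamma^2m/4}.$$

So Proposition 9 applies with $n=4m$ and $k=\gamma^2m/4$, giving $r\le Cl\gamma^{-4}\ln(e/\gamma)$. Choose $C_\gamma$ so that $r\le L$ and $r\ln(2eL/r)\le\gamma^2L$. Proposition 10 then bounds both $\mathcal V(L)/L$ and $\mathcal R(L)$ by $u+8\gamma$. Finally, replace $\gamma$ by $\gamma/9$. $\blacksquare$

The same method applies to a class $\mathcal G$ of functions $\mathcal X\to[0,1]$. For $\alpha<\beta$, call a labeled set *$(\alpha,\beta)$-consistent* if some $g\in\mathcal G$ is at least $\beta$ on its positive inputs and at most $\alpha$ on its negative inputs. Define *$(\alpha,\beta)$-shattering* accordingly.

**Corollary 17 (real-valued theories).** *Let $J$ be a positive integer. Suppose that for every $0\le j<J$ and every $A$ with $P(A)\ge u$, a sample of $d$ draws from $P(\cdot\,|A)$ is $(\frac jJ,\frac{j+1}J)$-shattered with probability at most $1/2$. Then for $l\ge d^2$,*

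$$\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb E_Pg-\frac1l\sum_{i=1}^lg(x_i)\Big)\le u+\frac2J+\frac{Cd}{\sqrt l}\ln\frac{el}{d^2}.$$

*The same bound holds with the difference reversed.*

Proof: By symmetrization, it suffices to bound the Rademacher complexity of the functions $2g-1$. Let $\psi_j$ be $2(Jg-j)-1$ clipped to $[-1,1]$. Then $2g-1=\frac1J\sum_j\psi_j$, and at each input at most one $\psi_j$ differs from $\pm1$.

The pairs $(x_i,\psi_j(x_i))$ with $\psi_j(x_i)=\pm1$ form a $(\frac jJ,\frac{j+1}J)$-consistent set. Apply Propositions 8 and 9 to this notion of consistency, with the parameters used in Theorem 11. The claim is trivial if $r>l$. Otherwise we obtain, for each $j$, a message whose function $\varphi_j$ satisfies

$$\sigma_i\psi_j(x_i)\le\varphi_j(x_i,\sigma_i)+2\,\mathbb I\big[|\psi_j(x_i)|<1\big].$$

Average over $i$ and $j$, and apply (3) for each $j$. $\blacksquare$

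**Remark 18.** The classical limit theorems follow. In the setting of Theorem 6, Theorem 11 forces $d(u)=\infty$ for all $u<c$. So there are densities $\rho_m\le1/u_m$, with $u_m\to c$, under which $m$ draws are shattered with probability above $1/2$. Splitting these draws into groups shows that, for fixed $j$, a sample of $j$ draws is shattered with probability at least $2^{-1/\lfloor m/j\rfloor}\to1$.

Pass to a subsequence converging weakly in $L^2(P)$ to a density $\rho\le1/c$. The tensor powers also converge weakly, so almost every finite sample from $\{\rho>0\}$ is shattered. This set has probability at least $c$, and by (1) at most $c$.

The same argument, starting from Corollary 17, gives Talagrand's criterion [7]. If a countable bounded class fails the uniform law of large numbers, then for some $\alpha<\beta$ almost every finite sample from some set of positive probability is $(\alpha,\beta)$-shattered.

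## 5 Discussion

Popper's criterion concerns the first prohibition that a theory makes, whereas risk bounds concern how many it makes. The results above show that, for any fixed distribution, the first controls the second at the cost of squaring the sample size. The weight $u$ on which a theory may be silent enters both capacities with coefficient one, which explains why the two agree.

The square has a simple source. A theory can be refuted by a coincidence between two observations, and $d$ observations contain about $d^2$ pairs. Such a theory is exposed to refutation long before it can be learned. Proposition 9 shows how the gap closes when tests are more severe. If random labels survive $n$ observations on each region with probability at most $e^{-k}$, the relevant size is $n^2/k$, which is linear in $n$ when $k$ is proportional to $n$.

The results have two limitations. First, when the VC-dimension is much smaller than $d(u)^2$, the classical bounds are better. Second, the falsification number refers to all components of $P$, and we have given no efficient way to estimate it. It would be useful to identify natural theories for which a small family of components suffices. For those theories, a few experiments with random labels would certify future performance.
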